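# The size of lower bounding lattices for stochastic nonlinear programs with dependent transition matrices

Claude

*Autonomous unpublished manuscript*

Replacing random transition matrices by conditional means gives a lower bound on a convex multistage program when the matrices are independent from period to period. We study dependent matrices with bounded entries. We characterize the finite Markov lattices that give a lower bound for every such program, with no correction term. Each has at least $r_t$ states in period $t$, where $r_t$ is the rank of the conditional multilinear moments of the future data. For Markov data with a positive analytic transition density on a box of fixed dimension, we attain this number up to an additive term that is polynomial in the horizon and in $1/\varepsilon$. Once the induced feasibility constraints are included, the error is at most $\varepsilon$ times the range of the period costs. For this class, bounding lattices of polynomial size exist exactly when the ranks grow polynomially. Linear growth occurs, but arbitrarily weak dependence can force exponential growth.

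Keywords: Bounds, convex order, cut sharing, decomposition, stochastic programming.

## 1 Introduction

Uncertain returns on investment enter a planning model as random transition matrices, which multiply the decisions of the previous period. Birge and Rosa [2] solve convex programs of this kind by nested decomposition after replacing the returns by conditional means. With serially independent returns, the result is a lower bound. The discretization uses no information about the program, and there is one cost-to-go function per period.

Dependent returns are usually replaced by a finite Markov chain, or lattice, with one set of cuts for each state. The resulting value may be too high or too low. We ask which lattices keep the lower bound for every program, and how many states they need.

The answer depends on one invariant of the data. Form all products of future returns that contain at most one factor from each period, and take their conditional expectations in period $t$. Let $r_t$ be the dimension of the space that these span. Our main result, theorem 4, concerns $d$ returns that follow a Markov process with a positive analytic transition density on a box. Over $T$ periods, the least number $N_t$ of period $t$ states in a bounding lattice of accuracy $\varepsilon$ satisfies

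$$
r_t\;\le\;N_t\;\le\;r_t+C\,(T^2+T\varepsilon^{-1/2})^d .
$$

The constant $C$ depends only on $d$ and the density. Accuracy is measured against the range of the period costs, with the induced feasibility constraints included in the program. No Lipschitz constant or interior point is needed.

In section 2, we characterize bounding lattices for an arbitrary bounded process. Section 3 proves the left inequality in the same generality. Section 4 gives the construction behind the right inequality, and section 5 applies it to Markov returns. In section 6, we compute the ranks of several processes.

## 2 Bounding lattices for stochastic nonlinear programming

Bounds from Jensen's inequality and their refinement are developed by Birge and Wets [3]. Wright [16] treats multistage aggregation through conditional expectations. Frauendorfer [6] constructs barycentric bounding trees for random costs and right-hand sides, and Kuhn [9] extends them to nonconvex dependence by adding corrections computed from the program. Maggioni and Pflug [11] obtain bounding trees from stochastic orders. These methods rely on convexity, concavity or monotonicity in the data, possibly after a correction. Dependent transition matrices need not provide any of these properties.

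Infanger and Morton [8] share cuts under particular models of dependence, notably autoregressive right-hand sides. Löhndorf and Shapiro [10] study Markov chain discretizations, and Füllner and Rebennack [7] review both approaches. Pflug and Pichler [12] estimate the error of a tree through the nested distance. We differ from this work in seeking the smallest lattice whose uncorrected value is a lower bound for all programs.

The data are random vectors $\xi_2,\dots,\xi_T$ in a box, which we scale to $S=[-1,1]^d$. Densities and integrals $ds$ refer to the uniform probability measure on $S$. We write $\hat s=(1,s)$, with coordinates numbered $0,\dots,d$. A *program* has the form

$$
\begin{aligned}
\text{minimize}\quad & E\Big[\sum_{t=1}^T f_t(x_t)\Big]\\
\text{subject to}\quad & x_t\in X_t, && t=1,\dots,T,\\
& A_tx_t\le C_t(\xi_t)x_{t-1}, && t=2,\dots,T .
\end{aligned}
$$

We assume the following:

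- Each $X_t$ is a nonempty compact convex set of any finite dimension.
- Each $f_t$ is convex and continuous on $X_t$, and each matrix $C_t(s)$ is affine in $s$.
- The decision $x_t$ is a measurable function of $\xi_2,\dots,\xi_t$, and the constraints hold almost surely.

This is the model of [2], with the nonlinear constraints absorbed in $X_t$, no limit on the number of nonlinear variables, and no interior point assumption. Right-hand sides are included by fixing a coordinate of $x_{t-1}$ at one. The optimal value is $v(\xi)$, which is $+\infty$ if the program is infeasible.

A *lattice* $L$ has finite sets of states $J_1,\dots,J_T$, where $J_1$ is a single root. A branch $b$ of period $t$ joins a state in $J_{t-1}$ to a state in $J_t$. It carries a weight $w_b>0$ and a return $\eta_b\in S$. Parallel branches are allowed. A path $\gamma=(b_2,\dots,b_T)$ has weight $w(\gamma)=\prod_t w_{b_t}$, and the *mass* of $L$ is the sum of these weights. States and branches that lie on no path are deleted. Scenario trees are special lattices.

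A lattice of mass one is a Markov chain. If $m(i)$ is the total weight of the continuations from state $i$, then a branch from $i$ to $j$ has probability $w_bm(j)/m(i)$. Let $v(L)$ be the value of the program when $\xi_t$ is replaced by $\eta_{b_t}$ and $x_t$ may depend on $b_2,\dots,b_t$. This problem has one cost-to-go function for each state. We say that $L$ *bounds* $\xi$ if it has mass one and $v(L)\le v(\xi)$ for every program.

A measure on $S^{T-1}$ is a *spread* of $L$ if it has the form

$$
\sum_\gamma w(\gamma)\prod_{t=2}^T K_t(ds_t\mid b_2,\dots,b_t,\;s_2,\dots,s_{t-1}),
$$

where each $K_t$ is a probability kernel on $S$ with mean $\eta_{b_t}$. Thus a spread adds noise of mean zero, one period at a time, without looking at later branches. The following is a multiperiod counterpart of the theorems of Blackwell [4] and Strassen [13]. Its first half uses the familiar aggregation argument.

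**Theorem 1**

A lattice $L$ bounds $\xi$ if and only if the law of $\xi$ is a spread of $L$.

*Proof*

Suppose that the law is a spread. This defines a joint distribution of $\gamma$ and $\xi$. Given a feasible policy $x$, set $\bar x_t=E[x_t\mid\gamma]$. Then $\bar x_t$ lies in $X_t$ and depends only on $b_2,\dots,b_t$. Conditioning first on $\gamma,\xi_2,\dots,\xi_{t-1}$ gives

$$
A_t\bar x_t\le E[C_t(\xi_t)x_{t-1}\mid\gamma]=C_t(\eta_{b_t})\bar x_{t-1}.
$$

Hence $\bar x$ is feasible for $L$. By Jensen's inequality, it costs no more than $x$.

For the converse, we describe spreads by linear equations. They are the measures $\sum_\gamma w(\gamma)\mu_\gamma$, where each partial path $\gamma=(b_2,\dots,b_t)$ carries a probability measure $\mu_\gamma$ on $S^{t-1}$ and

$$
\int\phi(s_2,\dots,s_{t-1})\,\hat s_t\,d\mu_{\gamma' b}=\hat\eta_b\int\phi\,d\mu_{\gamma'} \tag{1}
$$

for every monomial $\phi$ and every partial path $\gamma'b$ ending in period $t$. The kernels are recovered by disintegration. It follows that the set $\mathcal K$ of spreads is nonempty, convex and weakly compact.

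Suppose that $L$ bounds $\xi$ but the law of $\xi$ is outside $\mathcal K$. By separation and the density of polynomials, some polynomial $F$ satisfies

$$
E\,F(\xi)<\min_{Q\in\mathcal K}\int F\,dQ. \tag{2}
$$

For $k\ge\deg F$, let $X_t$ be the set of vectors of moments of degree at most $k$ of probability measures on $S^{t-1}$. Write $x_t[\phi]$ for the moment of $\phi$. Impose the linking equations

$$
x_t[\phi\,\hat s_t]=\hat\xi_t\,x_{t-1}[\phi],\qquad \deg\phi<k,
$$

and let $x_T[F]$ be the only cost. This is a program.

For the true process, the moments of the point mass at the observed history form a feasible policy of cost $E\,F(\xi)$. The lattice therefore has a feasible policy of no greater cost. That policy supplies measures $\mu_\gamma$ satisfying (1) for $\deg\phi<k$. A weak limit along a subsequence $k\to\infty$ gives $Q\in\mathcal K$ with $\int F\,dQ\le E\,F(\xi)$, contrary to (2). □

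Given a finite partition of $S$ for each period, the *conditional mean tree* records the cells visited so far, with their true probabilities. Its period $t$ return is the mean of $\xi_t$ given those cells. The independence assumed in [2] turns out to be necessary for this scheme.

**Corollary 1**

All conditional mean trees bound $\xi$ if and only if $\xi_2,\dots,\xi_T$ are independent.

*Proof*

Under independence, take $K_t$ to be the law of $\xi_t$ given its cell. Conversely, use the trivial partition in every period except $t$. In the spread given by theorem 1, $(\xi_2,\dots,\xi_{t-1})$ is then independent of $\gamma$. For every continuous convex $\phi$,

$$
E[\phi(\xi_t)\mid\xi_2,\dots,\xi_{t-1}]\ge E\,\phi(\eta_{b_t}).
$$

As the cells shrink, the right side tends to $E\,\phi(\xi_t)$, which is the mean of the left side. The left side is therefore constant. Every polynomial is a difference of convex functions on $S$, so $\xi_t$ is independent of its past. □

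Some processes have no bounding lattice. If $\xi_{t+1}=\xi_t$, for example, then a spread must have $\eta_{b_{t+1}}=\xi_t$, which is impossible when $\xi_t$ has a density.

## 3 The number of states required

Define the vector of conditional multilinear moments

$$
M_t=E[\hat\xi_{t+1}\otimes\cdots\otimes\hat\xi_T\mid\xi_2,\dots,\xi_t],\qquad M_T=1 .
$$

The *rank* $r_t$ is the dimension of the smallest linear subspace that contains $M_t$ almost surely. Equivalently, it is the largest number of coordinates of $M_t$ that are linearly independent as random variables. We have $1\le r_t\le(d+1)^{T-t}$, and $r_t=1$ for independent data. Similar ranks govern the realization of stochastic automata and hidden Markov models [1, 5].

**Theorem 2**

If $L$ bounds $\xi$, then $|J_t|\ge r_t$ for all $t$. More precisely, if $L$ has mass one and $|J_t|=N<r_t$, then $v(L)>v(\xi)$ for some linear program with at most $N+1$ variables per period.

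*Proof*

Choose $N+1$ linearly independent coordinates of $M_t$. They are the conditional expectations of products

$$
\Pi_k=\prod_{u>t}\hat\xi_{u,a(k,u)},\qquad k=0,\dots,N.
$$

Each state in $J_t$ gives a vector in $R^{N+1}$, consisting of the expectations of the same products of lattice returns. Choose $c\ne0$ orthogonal to these $N$ vectors. The random variable $Y=E[\sum_kc_k\Pi_k\mid\xi_2,\dots,\xi_t]$ is not almost surely zero. After a change of sign, $E\max(Y,0)>0$.

Consider a program with a single choice. In period $t$, a level $y\in[0,1]$ is selected and $x_{t,k}=y$ for all $k$. Afterwards,

$$
x_{u,k}=\hat\xi_{u,a(k,u)}\,x_{u-1,k},\qquad x_u\in[-1,1]^{N+1},
$$

and the only cost is $-c^\top x_T$. Every lattice policy has expected cost zero, by the choice of $c$ and the Markov property. The true value is $-E\max(Y,0)<0$. □

## 4 A lower bounding construction

Matching the moments is necessary, but a lattice must also have positive weights and admit a spread. We obtain these properties by splitting the density into two parts. Lemma 1 handles a finite mixture of independent processes. Lemma 2 handles a density that is very close to a constant, and is the step in which the rank determines the number of states.

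For a continuous function $g$ on $S^{T-1}$ and a history $h=(s_2,\dots,s_t)$, put

$$
M_t^g(h)=\int \hat s_{t+1}\otimes\cdots\otimes\hat s_T\;g(h,s_{t+1},\dots,s_T)\,ds_{t+1}\cdots ds_T .
$$

Then $M_T^g=g$ and

$$
M_{t-1}^g(h)=\int\hat s\otimes M_t^g(h,s)\,ds. \tag{3}
$$

A *chain density* with widths $k_t$ is a function

$$
\tilde q(s_2,\dots,s_T)=\sum_{j_2,\dots,j_T}\ \prod_{t=2}^T\varphi_t^{\,j_{t-1}j_t}(s_t),
$$

where $j_1$ is fixed, $j_t$ takes $k_t$ values, and the factors are continuous and nonnegative. Its integral need not be one.

**Lemma 1**

A chain density is a spread of a lattice with at most $k_t$ states in period $t$. The vectors $M_t^{\tilde q}(h)$ span a space of dimension at most $k_t$.

*Proof*

For each nonzero factor $\varphi=\varphi_t^{ij}$, create a branch from $i$ to $j$ of weight $\int\varphi$. Its kernel has density $\varphi/\int\varphi$, and its return is the mean of that density. For the second statement, group the terms of $M_t^{\tilde q}(h)$ by the value of $j_t$. Each group is a scalar function of $h$ times a fixed vector. □

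For the rest of the paper, set

$$
B=85d\,(d+1)^{2T}.
$$

**Lemma 2**

Let $g$ be continuous with $\|g-1\|_\infty\le B^{-T}$. Let $W_t$ be the span of the vectors $M_t^g(h)$ and of the vector $M_t^1$ belonging to the constant function $1$. Then $g$ is the density of a spread of a lattice with $\dim W_t$ states in each period $t\ge2$.

*Proof*

The states will be the elements of a basis of $W_t$. We keep all transitions close to uniform in order to make them positive, an idea used for automata by Turakainen [15].

Working backwards, we construct bases $(v_t^j)$ with $\sum_jv_t^j=M_t^1$ such that

$$
M_t^g(h)=\sum_ja_t^j(h)\,v_t^j,\qquad |a_t^j(h)-1|\le B^{-t}. \tag{4}
$$

We start with $v_T^1=1$ and $a_T^1=g$. Put $\beta=1/(17d)$, and note that $B^{-t}\le\beta$ for all $t\ge1$.

*Step 1: the states.* Suppose that the period $t$ basis is known, where $t\ge3$, and let $n=\dim W_{t-1}$. By (3), each element of $W_{t-1}$ has a unique expression $\sum_jz_j\otimes v_t^j$ with $z_j\in R^{d+1}$. Identify it with the array $z$ whose columns are the $z_j$, and let $\|z\|$ be the largest absolute entry. The vector $M_{t-1}^1$ becomes the array $u$ with every column equal to $(1,0,\dots,0)$.

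The arrays in $W_{t-1}$ whose first entry is zero form a subspace of dimension $n-1$. By Auerbach's lemma, it has a basis $y_1,\dots,y_{n-1}$ of unit vectors whose coordinate functionals have norm one. Define

$$
\sigma_i=\frac{\beta}{n}y_i\quad(i<n),\qquad
\sigma_n=-\sum_{i<n}\sigma_i,\qquad
v_{t-1}^i=\frac{u+\sigma_i}{n}.
$$

Then $\|\sigma_i\|\le\beta$ and $\sum_iv_{t-1}^i=u$.

Any $z\in W_{t-1}$ can be written as $\alpha u+\sum_{i<n}c_iy_i$, with $|\alpha|\le\|z\|$ and $|c_i|\le2\|z\|$. The equation $z=\sum_i\theta_iv_{t-1}^i$ is equivalent to

$$
\frac1n\sum_i\theta_i=\alpha,\qquad \theta_i-\theta_n=\frac{n^2c_i}{\beta}\quad(i<n).
$$

These equations have a unique solution, so the $v_{t-1}^i$ form a basis. Since $n\le(d+1)^T$, the solution satisfies

$$
|\theta_i|\le 5n^2\|z\|/\beta\le B\|z\| .
$$

By (3) and (4), $M_{t-1}^g(h)=u+z(h)$ with $\|z(h)\|\le B^{-t}$. This proves (4) for $t-1$.

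*Step 2: the branches.* Write column $j$ of $v_{t-1}^i$ as $w_{ij}\hat\eta_{ij}$, and note that $w_{ij}\ge(1-\beta)/n>0$. Create a branch from $i$ to $j$ with this weight and return. For a history $h$ through period $t-1$, define

$$
D^{ij}(h)=a_{t-1}^i(h)\,w_{ij}\hat\eta_{ij}-\frac1n\int\hat s\,a_t^j(h,s)\,ds
$$

and

$$
G_{ij}(h,s)=\frac1n a_t^j(h,s)+D^{ij}_0(h)+3\sum_{k=1}^dD^{ij}_k(h)\,s_k .
$$

Equations (3) and (4) give $\sum_iD^{ij}=0$. The coordinates of $s$ are orthogonal, with mean zero and variance $1/3$. Therefore

$$
\sum_iG_{ij}(h,s)=a_t^j(h,s),\qquad
\int\hat s\,G_{ij}(h,s)\,ds=a_{t-1}^i(h)\,w_{ij}\hat\eta_{ij}. \tag{5}
$$

The vector $nD^{ij}$ is column $j$ of $(a_{t-1}^i-1)u+a_{t-1}^i\sigma_i-z(h)$. Its entries are at most $4\beta$ in absolute value, so

$$
nG_{ij}\ge1-\beta-4\beta(1+3d)\ge0 .
$$

By (5), the function $G_{ij}(h,\cdot)/(a_{t-1}^i(h)w_{ij})$ is a probability density with mean $\eta_{ij}$. In particular, $\eta_{ij}\in S$. We take this density as the kernel of the branch.

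*Step 3: the spread.* Join the root to state $j$ of period 2 with weight $\int a_2^j$. Use the kernel $a_2^j/\int a_2^j$, with its mean as the return. The first identity in (5) shows by induction that the partial paths ending in state $j$ of period $t$ together contribute the density $a_t^j$. In period $T$, this density is $g$. □

**Theorem 3**

Let $\xi$ have a continuous density $q$. Suppose that a chain density $\tilde q$ with widths $k_t$ and a constant $c>0$ satisfy

$$
\|q-\tilde q-c\|_\infty\le cB^{-T}.
$$

Then $\xi$ has a bounding lattice with at most $r_t+2k_t+1$ states in period $t$. It contains the lattice of lemma 1 for $\tilde q$, which meets the remaining part only at the root.

*Proof*

The hypothesis makes $q$ positive. By continuity, the vectors $M_t^q(h)$ span a space of dimension $r_t$. Apply lemma 2 to $g=(q-\tilde q)/c$. By lemma 1, $\dim W_t\le r_t+k_t+1$.

Multiply the root weights of the resulting lattice by $c$, and identify its root with that of the lattice for $\tilde q$. Then $q=\tilde q+cg$ is a spread of the union, and theorem 1 applies. □

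Theorem 3 does not assume the Markov property. It gives a finite bounding lattice for every positive continuous density: take $0<c<\min q$, and let $\tilde q$ be a Bernstein polynomial of $q-c$ of sufficiently high degree.

## 5 Markov returns

We now control both the widths and the error, under the following assumption.

**(A)** The returns form a Markov process started at a fixed $\xi_1\in S$. Its transition density $p(s,s')$ is positive on $S\times S$ and real analytic on a neighborhood of that set.

In this section, $C$ and the constants implied by $O(\cdot)$ depend only on $d$ and $p$. The value of $C$ may change from line to line.

Let $Y_t(x,s)=\{y\in X_t:A_ty\le C_t(s)x\}$. A program has *relatively complete recourse* if this set is nonempty for all $t\ge2$, $x\in X_{t-1}$ and $s\in S$. A bounding lattice has *accuracy* $\varepsilon$ if every such program satisfies

$$
v(\xi)-v(L)\le\varepsilon\Delta,\qquad \Delta=\max_t\Big(\max_{X_t}f_t-\min_{X_t}f_t\Big).
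$$

Under (A), every feasible program can be put in this form. Working backwards, remove from $X_{t-1}$ each $x$ for which $Y_t(x,s)$ is empty at some vertex $s$ of $S$. The remaining set is compact and convex, and convexity makes $Y_t(x,s)$ nonempty for all $s\in S$.

This step does not change $v(\xi)$. For a removed $x$, the set $Y_t(x,s)$ is empty on a neighborhood of a vertex, and that neighborhood has positive conditional probability. The added restrictions are the induced constraints that feasibility cuts approximate in nested decomposition.

### 5.1 *Approximation on a grid*

We use barycentric weights, as in [6], on a grid that is finer near the boundary. On $[-1,1]$, take the nodes $\pm(1-(i/n)^3)$ for $i=0,\dots,n$, and call $i$ the *level* of the node. Let $\zeta_j$ be the $(2n+1)^d$ nodes of the product grid, and let $\lambda_j$ be the corresponding products of piecewise linear hat functions. Then $\lambda_j\ge0$, $\sum_j\lambda_j(s)=1$ and $\sum_j\lambda_j(s)\zeta_j=s$. Define

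$$
\omega_j(s)=\int\lambda_j(s')p(s,s')\,ds',\qquad
\eta_j(s)=\frac{1}{\omega_j(s)}\int s'\lambda_j(s')p(s,s')\,ds'.
$$

**Lemma 3**

For all $s,s''\in S$ and all $j$,

$$
\Big|\int\lambda_j(s')p(s,s')\,[p(s',s'')-p(\zeta_j,s'')]\,ds'\Big|\le C\omega_j(s)\,n^{-2}. \tag{6}
$$

For all $s\in S$ and any convex functions $\phi_j:S\to[0,1]$,

$$
\sum_j\omega_j(s)\,[\phi_j(\zeta_j)-\phi_j(\eta_j(s))]\le Cn^{-2}. \tag{7}
$$

*Proof*

A hat function of level $i$ has support of length at most $(6i^2+2)/n^3$. Its centroid lies within $2(i+1)/n^3$ of its node.

Let $i_1,\dots,i_d$ be the levels of $\zeta_j$. On the support of $\lambda_j$, the density $p(s,\cdot)$ is constant up to a factor $1+O(1/n)$. Weighting by it moves coordinate $k$ of the centroid by $O((i_k+1)^2/n^4)$. Hence, for some $C_0\ge1$,

$$
|\eta_j(s)_k-\zeta_{j,k}|\le C_0(i_k+1)/n^3 . \tag{8}
$$

In particular, $|\eta_j(s)-\zeta_j|=O(n^{-2})$. Taylor's formula for $p(\cdot,s'')$ at $\zeta_j$ now gives (6).

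For (7), put $\tau_j=8C_0\max_k(i_k+1)^{-2}$. We claim that $\phi_j(\zeta_j)-\phi_j(\eta_j(s))\le\tau_j$. This is immediate if $\tau_j\ge1$. Otherwise every $i_k$ is at least one, and (8) gives

$$
|\eta_j(s)_k-\zeta_{j,k}|/\tau_j\le(i_k/n)^3 .
$$

The point $z=\zeta_j+(1-\tau_j)(\zeta_j-\eta_j(s))/\tau_j$ therefore lies in $S$. Since $\zeta_j=\tau_jz+(1-\tau_j)\eta_j(s)$, convexity proves the claim.

The nodes whose coordinate $k$ has level $i$ have total weight $O((i+1)^2/n^3)$. Summing over $k$ and $i$ gives $\sum_j\omega_j(s)\tau_j=O(n^{-2})$. □

**Lemma 4**

Let $L$ have mass one, label its root $\xi_1$, and suppose that the grid nodes are among its states in each period $t\ge2$. Let $0\le\kappa<1$. Suppose that from the root, and from each grid node before period $T$, there is a branch to every $\zeta_j$ with probability $(1-\kappa)\omega_j(s)$ and return $\eta_j(s)$, where $s$ is the label of the origin. Then every program with relatively complete recourse satisfies

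$$
v(\xi)-v(L)\le CT^2(\kappa+n^{-2})\Delta .
$$

*Proof*

We may assume that $0\le f_t\le1$. The true cost-to-go functions satisfy $V_T=0$ and

$$
Z_t(x,s)=\min_{y\in Y_t(x,s)}\{f_t(y)+V_t(y,s)\},\qquad
V_{t-1}(x,s)=\int Z_t(x,s')p(s,s')\,ds'.
$$

By induction, they are lower semicontinuous, convex in the first argument, and have values in $[0,T]$.

Let $U_t(y,s)$ be the lattice cost-to-go at the state labeled $s$, and put

$$
z_t^j(x,\eta)=\min_{y\in Y_t(x,\eta)}\{f_t(y)+U_t(y,\zeta_j)\}.
$$

This function is convex in $\eta$ and has values in $[0,T]$. All other branches contribute nonnegative costs, so

$$
U_{t-1}(x,s)\ge(1-\kappa)\sum_j\omega_j(s)\,z_t^j(x,\eta_j(s)). \tag{9}
$$

Let $\delta_t$ be the supremum of $V_t-U_t$ over $X_t$ and the labeled states of period $t$. Fix $x\in X_{t-1}$, and let $y_j$ attain $z_t^j(x,\zeta_j)$. For every $s'$, the decision $\sum_j\lambda_j(s')y_j$ belongs to $Y_t(x,s')$. Thus

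$$
Z_t(x,s')\le\sum_j\lambda_j(s')\,[f_t(y_j)+V_t(y_j,s')].
$$

We integrate this inequality and apply (6), (7) and (9) in turn:

$$
\begin{aligned}
V_{t-1}(x,s)&\le\sum_j\omega_j(s)\,[f_t(y_j)+V_t(y_j,\zeta_j)]+CTn^{-2}\\
&\le\sum_j\omega_j(s)\,z_t^j(x,\zeta_j)+\delta_t+CTn^{-2}\\
&\le\sum_j\omega_j(s)\,z_t^j(x,\eta_j(s))+\delta_t+CTn^{-2}\\
&\le U_{t-1}(x,s)+\delta_t+CT(\kappa+n^{-2}).
\end{aligned}
$$

Since $\delta_T=0$ and $v(\xi)-v(L)\le\delta_1$, the result follows. □

### 5.2 *The size of the lattice*

Theorem 3 requires an approximation far more precise than the grid provides. The next lemma reaches that precision with few additional terms.

**Lemma 5**

There are constants $C_1\ge1$ and $\rho>1$ with the following property. Put $m=\min p$, $\kappa_0=C_1n^{-2}$ and $\kappa=2\kappa_0/m$, and suppose that $\kappa\le1/2$. For every integer $K\ge1$, there is a transition density

$$
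\tilde p(s,s')=\sum_l a_l(s)\,\pi_l(s'),\qquad \|p-\tilde p\|_\infty\le C\rho^{-K},
$$

with $O(n^d+K^d)$ terms. The $a_l$ are continuous, nonnegative and sum to one, and the $\pi_l$ are continuous probability densities. The terms include

- the pair $a_j=(1-\kappa)\lambda_j$, $\pi_j=p(\zeta_j,\cdot)$ for each grid node;
- the constant pair $a_0=\kappa_0$, $\pi_0=1$.

*Proof*

A function that is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $R>1$ has $k$th Chebyshev coefficient at most $2MR^{-k}$ in absolute value [14, theorem 8.1]. Applying this in each coordinate of $s$ gives

$$
p(s,s')=\sum_\alpha\psi_\alpha(s)\,c_\alpha(s'),\qquad\|c_\alpha\|_\infty\le CR^{-|\alpha|},
$$

for some $R>1$, where the $\psi_\alpha$ are products of Chebyshev polynomials. Since $\int p(s,s')\,ds'=1$, we have $\int c_\alpha=0$ for $\alpha\ne0$.

Let $e_\alpha=\psi_\alpha-\sum_j\psi_\alpha(\zeta_j)\lambda_j$. The pure second derivatives of $\psi_\alpha$ are bounded by $|\alpha|^4$, so $|e_\alpha|\le C|\alpha|^4n^{-2}$. Choose $C_1$ so that $\sum_\alpha|e_\alpha(s)|\,\|c_\alpha\|_\infty\le\kappa_0$ for all $n$ and $s$. Define

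$$
\tilde p(s,s')=\sum_j\lambda_j(s)\,p(\zeta_j,s')+\sum_{0<|\alpha|\le K}e_\alpha(s)\,c_\alpha(s').
$$

This function integrates to one in $s'$. The omitted terms sum to $p-\tilde p$, which gives the error bound with $\rho=\sqrt R$.

Let $e_\alpha^+$ and $e_\alpha^-$ be the positive and negative parts of $e_\alpha$. Since $\kappa m=2\kappa_0$,

$$
\begin{aligned}
\tilde p(s,\cdot)={}&\sum_j(1-\kappa)\lambda_j(s)\,p(\zeta_j,\cdot)+\sum_j\kappa\lambda_j(s)\,[p(\zeta_j,\cdot)-m]\\
&+\sum_{\alpha,\pm}e_\alpha^\pm(s)\,[\|c_\alpha\|_\infty\pm c_\alpha]
+\Big[\kappa_0-\sum_\alpha|e_\alpha(s)|\,\|c_\alpha\|_\infty\Big]+\kappa_0,
\end{aligned}
$$

where the sums run over $0<|\alpha|\le K$. Each term is a nonnegative function of $s$ times a nonnegative function of $s'$. Discard the zero terms and normalize the second factors. □

**Theorem 4**

Assume (A), and let $T\ge2$ and $0<\varepsilon\le1$.

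(a) There is a bounding lattice of accuracy $\varepsilon$ with

$$
|J_t|\le r_t+C\,(T^2+T\varepsilon^{-1/2})^d\qquad\text{for all }t .
$$

(b) Every bounding lattice has $|J_t|\ge r_t$ for all $t$.

(c) Suppose that the conditional mean $\mu(s)=\int s'p(s,s')\,ds'$ has a nonsingular Jacobian somewhere in $S$. Then every bounding lattice of accuracy $\varepsilon$ has $|J_t|\ge C^{-1}\varepsilon^{-d/2}$ for $2\le t\le T-1$.

*Proof*

Part (b) is theorem 2. For (a), take $\tilde p$ from lemma 5, with $n$ and $K$ to be chosen below. Put $\pi_{l_1}=p(\xi_1,\cdot)$ and

$$
q^*=p(\xi_1,s_2)\prod_{t=3}^T\tilde p(s_{t-1},s_t)
=\sum_{l_2,\dots,l_T}\ \prod_{t=2}^T\pi_{l_{t-1}}(s_t)\,a_{l_t}(s_t).
$$

This is a chain density with widths $O(n^d+K^d)$.

Let $c=m\kappa_0^{T-1}$. We claim that $\tilde q=q^*-c$ is a chain density with at most two more states per period. The index sequences other than $(0,\dots,0)$ are generated by adding a copy of state $0$. The copy is used while all indices so far are zero, and is omitted in period $T$. The sequence $(0,\dots,0)$ contributes $p(\xi_1,s_2)\kappa_0^{T-1}$. After $c$ is subtracted, this is a single nonnegative product, which needs one further state.

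Let $q$ be the density of $\xi$. If $\|p-\tilde p\|_\infty\le1$, replacing the factors one at a time gives

$$
\|q-\tilde q-c\|_\infty=\|q-q^*\|_\infty\le CT(1+\max p)^T\rho^{-K}.
$$

We have $\log(B^T/c)\le C(T^2+T\log n)$. The hypothesis of theorem 3 therefore holds for some $K=O(T^2+T\log n)$. We obtain a bounding lattice $L$ with at most $r_t+O(n^d+K^d)$ states in period $t$.

In $L$, the continuations from the root and from each grid node have total weight one. The branch from such a state, labeled $s$, to $\zeta_j$ comes from the factor $(1-\kappa)p(s,\cdot)\lambda_j$. It has probability $(1-\kappa)\omega_j(s)$ and return $\eta_j(s)$. By lemma 4, $L$ has accuracy $CT^2/n^2$.

Take $n=\lceil C_2T\varepsilon^{-1/2}\rceil$, with $C_2$ large enough that $\kappa\le1/2$ and the accuracy is $\varepsilon$. Then $n+K=O(T^2+T\varepsilon^{-1/2})$, which proves (a).

For (c), consider the program that chooses $y\in S$ in period $t$ at cost $|y|^2/(2d)$, and then incurs the cost $-x_{t+1}$, where $x_{t+1}=\xi_{t+1}^\top y/d\in[-1,1]$. It has relatively complete recourse and $\Delta=2$. Let $\bar\mu$ be the mean of the next lattice return given the period $t$ state. Then

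$$
v(\xi)=-\frac{E|\mu(\xi_t)|^2}{2d},\qquad v(L)=-\frac{E|\bar\mu|^2}{2d}.
$$

In the spread given by theorem 1, the later branches are independent of $\xi_2,\dots,\xi_t$ given $b_2,\dots,b_t$. Hence $E[\bar\mu\mid\xi_2,\dots,\xi_t]=\mu(\xi_t)$, and

$$
2\varepsilon\ge v(\xi)-v(L)=\frac{E|\bar\mu-\mu(\xi_t)|^2}{2d}.
$$

The density of $\xi_t$ is at least $m$. By the inverse function theorem, the law of $\mu(\xi_t)$ dominates a fixed multiple of Lebesgue measure on a fixed ball. The variable $\bar\mu$ takes at most $N=|J_t|$ values, and balls of radius $C^{-1}N^{-1/d}$ around them cover at most half of that ball. Thus $\varepsilon\ge C^{-1}N^{-2/d}$. □

The rank term is the cost of requiring no correction. The lattice that lemma 1 assigns to $q^*$ has only $O(n^d+K^d)$ states per period, and its value exceeds $v(\xi)$ by at most $T\Delta\|q-q^*\|_\infty$. Subtracting this amount gives a valid bound, but one that depends on the program through $\Delta$.

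## 6 Examples

Throughout this section, $2\le t\le T$.

*Linear mean reversion.* Let $d=1$ and $\sigma>0$, and let $P_k$ be the Legendre polynomials. Put

$$
p_0(s,s')=\sum_{k\ge0}(2k+1)\,e^{-\sigma k(k+1)}P_k(s)P_k(s').
$$

This is the transition density of one coordinate of Brownian motion on the sphere, so it is positive. It is entire because $P_k$ grows at most exponentially in $k$ on compact subsets of the complex plane. Its stationary law is uniform, and its conditional mean is $e^{-2\sigma}s$.

The transition operator preserves the exact degree of a polynomial. The coordinates of $M_t$ are therefore polynomials in $\xi_t$ whose degrees range over $0,\dots,T-t$. Hence $r_t=T-t+1$, and $O(T^2+T\varepsilon^{-1/2})$ states suffice.

*Quadratic dependence.* For any $d$, let

$$
p^*(s,s')=\prod_{k=1}^dp_0(s_k^2,s_k').
$$

In each coordinate, the transition operator doubles the exact degree. The coordinate of $M_t$ indexed by $(a_{t+1},\dots,a_T)\in\{0,\dots,d\}^{T-t}$ is a product of univariate polynomials. Its degree in $\xi_{t,k}$ is $\sum_{u:a_u=k}2^{u-t}$. Different indices give different leading monomials, so $r_t=(d+1)^{T-t}$. This largest possible rank is typical in the following sense.

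**Corollary 2**

Let $p$ satisfy (A). For all but countably many $\tau\in[0,1]$, the density $(1-\tau)p+\tau p^*$ has $r_t=(d+1)^{T-t}$ for all $2\le t\le T$. For each such $\tau$, and fixed $t\ge2$ and $\varepsilon$, the least number of period $t$ states in a bounding lattice of accuracy $\varepsilon$ is

$$
(1+o(1))\,(d+1)^{T-t}\qquad\text{as }T\to\infty .
$$

*Proof*

Regard the coordinates of $M_t$ as functions of $\xi_t$. Their Gram determinant in $L^2(S)$ is a polynomial in $\tau$ that is nonzero at $\tau=1$. It has finitely many zeros for each value of $T-t$. The mixture satisfies (A), so theorem 4 applies. □

Taking $p=1$ shows that arbitrarily weak dependence can force exponentially many states.

*Autoregressive log returns.* Let $\log\xi_{t+1}=\theta\log\xi_t+u_{t+1}$, where the innovations are independent and identically distributed with a density of bounded support. Suppose that $0<\theta\le1/2$, or that $\theta\in(0,1)$ is transcendental. The coordinates of $M_t$ are positive multiples of powers of $\xi_t$, with the distinct exponents

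$$
\sum_{u>t}a_u\theta^{u-t},\qquad a_u\in\{0,1\}.
$$

Scaling the returns to $S$ does not change the rank, so $r_t=2^{T-t}$. This process need not satisfy (A), but theorem 2 still requires $2^{T-t}$ states.

## 7 Conclusion

A lattice gives a lower bound for all convex programs with random transition matrices exactly when the true returns can be recovered from it by adding noise of mean zero, period by period. Conditional mean trees have this property for all partitions only under independence. For Markov returns with a positive analytic density on a box of fixed dimension, the necessary number of states is the multilinear rank, up to an additive polynomial term.

We have counted states, and hence sets of cuts, and have not estimated the work of computing the lattice. The upper estimate uses both positivity and analyticity. In particular, it does not cover linear autoregressions with bounded innovations, whose ranks are polynomial but whose conditional supports move. That case and the corresponding question for upper bounds remain open here.
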